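# The Exact Loss of Derivatives for Almost Every Family of Motion, Out-of-Focus and Truncated Gaussian Blurs, Applied to a Parallel Viscosity-Type Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suantai, Peeyada, Yambangwai and Cholamjiak restore an image from a truncated Gaussian blur, an out-of-focus blur and a motion blur by a parallel extragradient method. We ask how much such blurs gain by being used together. For images on the whole plane and any finite mixture of the three types, we find the exact number of derivatives lost, for almost all blur parameters. With exact data and a standard choice of weights, this number determines the worst-case convergence exponent of the method on Sobolev balls of order at most two. One blur of each type loses 4 derivatives for almost all parameters and at least 3 for all parameters, while almost every pair of out-of-focus blurs loses only 5/2. For two non-parallel motion blurs and one out-of-focus blur, we also characterize the parameters with the best possible behavior at high frequencies.

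**Keywords:** common solution of variational inequalities; parallel extragradient method; multichannel deconvolution; degree of ill-posedness; Diophantine approximation

## 1. Introduction

Let $H$ be the real Hilbert space $L^2(\mathbb R^2)$, with Fourier transform $\hat x(\xi)=\int x(t)e^{-2\pi i t\cdot\xi}\,dt$. Put $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $\|x\|_{H^\beta}=\|\langle\xi\rangle^\beta\hat x\|$, and let $v^\perp$ be the rotation of $v\in\mathbb R^2$ by a right angle. A *blur* $A$ is convolution with an even probability measure, so that $\widehat{Ax}=a\hat x$ for a real *symbol* $a$ with $|a|\le1$. We consider three types.

1. A *motion blur* (M) averages over the segment $[-v/2,v/2]$, where $v\neq0$:
$$a(\xi)=\varphi_M(v\cdot\xi),\qquad \varphi_M(t)=\frac{\sin\pi t}{\pi t}.$$
2. An *out-of-focus blur*, or *disc* (D), averages over a disc of diameter $d>0$:
$$a(\xi)=\varphi_D(d|\xi|),\qquad \varphi_D(t)=\frac{2J_1(\pi t)}{\pi t}.$$
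3. A *truncated Gaussian blur* (G) uses a Gaussian of standard deviation $\tau|v|$, restricted to the centered square with sides $v,v^\perp$ and normalized:
$$a(\xi)=\varphi_\tau(v\cdot\xi)\,\varphi_\tau(v^\perp\cdot\xi),\qquad \varphi_\tau(t)=c_\tau\int_{-1/2}^{1/2}e^{-y^2/2\tau^2}\cos(2\pi ty)\,dy.$$

The *order* $\omega$ of these blurs is $1$, $3/2$ and $2$, respectively. Blurs of type M or G are called *straight*, because their symbols vanish on lines.

Given a family $\mathcal A=(A_1,\dots,A_N)$ and data $b_i=A_ix^\dagger$, put $F_ix=A_i^*(A_ix-b_i)$. The image $x^\dagger$ is a common solution of the monotone variational inequalities
$$\langle F_ix^\dagger,x-x^\dagger\rangle\ge0,\qquad\forall x\in H,\quad i=1,\dots,N.\tag{1}$$

Korpelevich [1] introduced the extragradient method, and Censor, Gibali and Reich [2] replaced its second projection by a projection onto a half-space. Shehu and Iyiola [3] combined this with a line search and a viscosity step. In 2020, Suantai et al. [4] gave a strongly convergent parallel version and tested it on one blur of each type. Two blurs restored the image better than one, and three did best. They proved no rate.

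This raises the question studied here: *how much does a given combination of these blurs gain, and which combinations are best?* To measure the gain, put $w=\max_i|a_i|$ and consider the condition
$$\inf_{\xi\in\mathbb R^2}\ \langle\xi\rangle^s\,w(\xi)>0.\tag{$S_s$}$$
It is equivalent to the stability estimate $\max_i\|A_ix\|\ge c\|x\|_{H^{-s}}$. The *loss* $s(\mathcal A)$ is the infimum of the $s$ for which $(S_s)$ holds, and is $\infty$ if there is none.

The idea of covering the zeros of one blur by another is classical. Berenstein, Taylor and Yger [5] constructed deconvolution formulas, in particular for two discs; see also Casey and Walnut [6]. Harikumar and Bresler [7] treated finite filters on pixel images. Exponents are known for periodic one-dimensional motion blur in white noise. Johnstone and Raimondo [8] obtained the degree of ill-posedness $3/2$ for almost every length. De Canditiis and Pensky [9] obtained $1+1/(2N)$ for $N$ suitable badly approximable lengths; see also [10].

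For motion blurs alone, or discs alone, our problem reduces to linear approximation of Khintchine type [11]. In a mixed family, lines interact with circles and the symbols decay at different rates. We know of no earlier determination of the loss in that case.

Our main result, Theorem 2, gives the loss of every mixture for almost all parameters. Theorem 1 converts the loss into the convergence exponent of the method of [4]. It adapts the usual spectral argument [12] to steps chosen by a line search. Theorem 3 treats two kinds of triples without discarding a null set of parameters.

## 2. Preliminaries

We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on the fixed data, but not on the frequency, the scale $X$ or the iteration number. A *sector* is a nonempty open convex cone in $\mathbb R^2$ of angle less than $\pi$. The area of a set $\Omega$ is $|\Omega|$.

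Let $Z_M=\mathbb Z\setminus\{0\}$, $Z_D$ and $Z_\tau$ be the real zero sets of $\varphi_M$, $\varphi_D$ and $\varphi_\tau$. Call $\tau$ *regular* if all real zeros of $\varphi_\tau$ are simple.

**Lemma 1.** *The following statements hold.*

*(i) The positive elements $\zeta_1<\zeta_2<\cdots$ of $Z_D$ satisfy*
$$\zeta_l^2=\Big(l+\frac14\Big)^2-\frac3{4\pi^2}+O(l^{-2}).\tag{2}$$

*(ii) Up to finitely many points, $Z_\tau$ consists of one point $l+O(1/|l|)$ for each integer $l$ of large modulus. All but countably many $\tau$ are regular.*

*(iii) For $(\varphi,Z,\gamma)=(\varphi_M,Z_M,1)$, $(\varphi_D,Z_D,3/2)$ or $(\varphi_\tau,Z_\tau,1)$,*
$$|\varphi(t)|\lesssim\langle t\rangle^{-\gamma}\operatorname{dist}(t,Z).$$
*The reverse estimate also holds, provided in the third case that $\tau$ is regular.*

**Proof.** The statements about $\varphi_M$ are elementary. Those about $\varphi_D$ follow from the simplicity of the zeros of $J_1$ and the expansions of Hankel and McMahon [13]. For $\varphi_\tau$, integration by parts gives, with a constant $c>0$,
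$$\varphi_\tau(t)=\frac{c\sin\pi t}{t}+O(t^{-2}),\qquad \varphi_\tau'(t)=\frac{c\pi\cos\pi t}{t}+O(t^{-2}).$$
These formulas locate the large zeros and prove (iii) for large $|t|$. Compactness handles bounded $t$. Integration by parts also gives
$$\varphi_\tau'(t)=4\pi^2\tau^2\big(c\sin\pi t-t\varphi_\tau(t)\big).\tag{3}$$
Hence a multiple real zero must be an integer $l$. For each $l$, the function $\tau\mapsto\varphi_\tau(l)$ is analytic and tends to $1$ as $\tau\to0$, so it has only countably many zeros. □

In particular, each of the three zero sets is uniformly separated and has bounded gaps.

**Lemma 2** (Athreya and Margulis, [14], Theorem 2.2)**.** *There is a constant $C$ such that a Haar-random unimodular lattice in $\mathbb R^2$ misses a measurable set $\Omega$ of positive area with probability at most $C/|\Omega|$.*

**Lemma 3.** *Let $\Lambda\subset\mathbb R^2$ be a lattice, $\Sigma$ a sector and $d>0$. There is $\xi_0\in\Lambda\cap\Sigma$ such that $\operatorname{dist}(d|j\xi_0|,Z_D)\lesssim1/j$ for infinitely many $j\in\mathbb N$.*

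**Proof.** Take independent $\xi,\xi'\in\Lambda\cap\Sigma$ and put $g(j)=d|\xi+j\xi'|$. Suppose that $g(j)$ is rational for all $j\in\mathbb N$. Then the quadratic polynomial $g^2$ has rational coefficients, so $qg$ is integer-valued for some $q\in\mathbb N$. This is impossible, because its second differences are positive and tend to zero.

Thus $\theta=d|\xi_0|$ is irrational for some $\xi_0\in\Lambda\cap\Sigma$. By Chebyshev's theorem ([15], Theorem 440), $\operatorname{dist}(j\theta,\frac14+\mathbb Z)<3/j$ for infinitely many $j\in\mathbb N$. Now use (2). □

**Lemma 4** (Dani and Margulis [16], Ratner [17]; see [18], Section 1.2)**.** *Let $\Phi$ be a nondegenerate indefinite real quadratic form in three variables that is not proportional to a rational form. Let $L$ be the identity component of $SO(\Phi)$. Then $L\Gamma$ is dense in $SL_3(\mathbb R)$ for every subgroup $\Gamma$ of finite index in $SL_3(\mathbb Z)$.*

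This is usually stated for $\Gamma=SL_3(\mathbb Z)$, and the general case follows. Indeed, finitely many right translates of $\overline{L\Gamma}$ then cover $SL_3(\mathbb R)$, so this set has interior. By Moore's ergodicity theorem, $L$ has a dense orbit in $SL_3(\mathbb R)/\Gamma$. That orbit meets the image of $\overline{L\Gamma}$ and therefore lies in it.

## 3. Main Results

We apply Algorithm 1 of [4] to (1), with equal weights and the contraction $f(x)=kx$. Since there is no constraint, both projections are the identity.

**Algorithm 1.** *Fix $\rho,\mu\in(0,1)$ and $k\in[0,1)$. Put $x_1=0$ and $\alpha_n=1/(n+1)$. For $n\ge1$, perform the following steps.*

**Step 1:** *For each $i$, put $y_n^i=x_n-\lambda_n^iF_ix_n$, where $\lambda_n^i$ is the largest of $1,\rho,\rho^2,\dots$ for which*
$$\lambda_n^i\|F_ix_n-F_iy_n^i\|\le\mu\|x_n-y_n^i\|.\tag{4}$$

**Step 2:** *Put $z_n^i=x_n-\lambda_n^iF_iy_n^i$.*

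**Step 3:** *Put $x_{n+1}=\alpha_nkx_n+\frac{1-\alpha_n}{N}\sum_{i=1}^Nz_n^i$.*

The worst-case error is $E_n(\beta)=\sup\{\|x_n-x^\dagger\|:\|x^\dagger\|_{H^\beta}\le1\}$.

**Theorem 1.** *Let $0<\beta\le2s$. Then $E_n(\beta)=O(n^{-\beta/(2s)})$ if and only if $(S_s)$ holds. If the symbols have a common zero, then $E_n(\beta)$ does not tend to zero.*

**Proof.** Each $F_i$ is $1$-Lipschitz, so $\rho\mu\le\lambda_n^i\le1$. The error $e_n=x^\dagger-x_n$ satisfies $\hat e_n=\theta_n\hat x^\dagger$, where $\theta_1=1$ and
$$\theta_{n+1}=\alpha_n(1-k+k\theta_n)+(1-\alpha_n)(1-h_n)\theta_n,\qquad h_n=\frac1N\sum_i\lambda_n^ia_i^2(1-\lambda_n^ia_i^2).$$
Hence $0\le\theta_n\le1$, and
$$\theta_n\ge1-(n-1)w^2,\qquad \theta_{n+1}\le\frac1{n+1}+(1-h_n)\theta_n.\tag{5}$$

Concentrating $\hat x^\dagger$ near $\pm\xi$, we obtain
$$E_n(\beta)\ge\big(1-(n-1)w(\xi)^2\big)\langle\xi\rangle^{-\beta}.$$
This proves the last assertion. Taking $n-1=\lfloor 1/(2w(\xi)^2)\rfloor$ shows that the stated rate implies $(S_s)$. This direction does not use $\beta\le2s$.

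Conversely, assume $(S_s)$ and $\|x^\dagger\|_{H^\beta}\le1$. If $h_j(\xi)\ge h>0$ for all $j$, induction in (5) gives
$$\theta_n(\xi)\le\min\{1,3/(nh)\}.\tag{6}$$
Put $W_i=\{a_i^2\ge(1+\mu)/2\}$. Outside $W_i$ we have $h_n\gtrsim a_i^2$. Therefore, outside $\bigcup_iW_i$,
$$\theta_n\lesssim(nw^2)^{-\beta/(2s)}\lesssim n^{-\beta/(2s)}\langle\xi\rangle^\beta.$$

It remains to estimate $\varepsilon_n=\|\hat e_n\|_{L^2(W_i)}$ for each $i$. If $\lambda_n^i\le\rho$, then $h_n\ge c>0$ on $W_i$. If $\lambda_n^i=1$, then (4) reads $\int a_i^4(a_i^4-\mu^2)|\hat e_n|^2\le0$, and (6) gives
$$\varepsilon_n^2\lesssim\int_{\mathbb R^2\setminus W_i}a_i^4\theta_n^2|\hat x^\dagger|^2\lesssim n^{-2}.$$
In both cases $\varepsilon_{n+1}\le(1-c)\varepsilon_n+C/n$. Thus $\varepsilon_n=O(1/n)$, which completes the proof. □

Every family has $s(\mathcal A)\ge1$, since $w(\xi)\lesssim1/|\xi|$ along almost every ray. So, for $0<\beta\le2$,
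$$\sup\{\gamma\ge0:E_n(\beta)=O(n^{-\gamma})\}=\frac{\beta}{2s(\mathcal A)}.\tag{7}$$

We now compute the loss. Fix the types of $N\ge2$ blurs, with orders $\omega_i$, and let $m$ be the number of discs. If $m<N$, let $P$ be a pair of indices, *not both discs*, with the smallest possible sum of orders. Write $t_+=\max\{t,0\}$. Let $s_*$ be the supremum of the $s$ satisfying both
$$(m-1)\Big(s-\frac32\Big)_+\le1\tag{8}$$
and
$$\sum_{i\notin P}(s-\omega_i)_+\le2.\tag{9}$$
Condition (9) is omitted when $m=N$.

**Theorem 2.** *Fix a regular value of $\tau$ for each Gaussian blur. Then $s(\mathcal A)=s_*$ for Lebesgue almost every choice of the vectors $v_i$ and the diameters $d_i$.*

**Proof.** If $N=2$ and $m\le1$, then $s_*=\infty$. The symbols almost always have a common zero, since a line meets every non-parallel line and every large centered circle. We may therefore assume $N\ge3$ or $m\ge2$, so that $s_*<\infty$.

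By a countable covering, it suffices to take the parameters independent and uniformly distributed in small discs or intervals $U_i$. We choose these so small that some sector $\Sigma$ satisfies
$$|v\cdot\xi|\gtrsim|\xi|\quad\text{and}\quad|v^\perp\cdot\xi|\gtrsim|\xi|\qquad(\xi\in\Sigma,\ v\in U_i)\tag{10}$$
for every straight blur $i$. The scale $X$ runs through the large powers of $2$. Put
$$\delta_i=X^{-(s-\omega_i)_+},$$
and write $\delta_D$, $\delta_G$ for its values on discs and Gaussians. Let $Z_i$ be the zero set in Lemma 1 that belongs to blur $i$.

**Part 1: $s(\mathcal A)\le s_*$.** Fix $s>s_*$. According to the type of blur $i$, let $\psi_i(\xi)$ be
$$\operatorname{dist}(v_i\cdot\xi,Z_i),\qquad\operatorname{dist}(d_i|\xi|,Z_i),\qquad\text{or}\qquad\operatorname{dist}(v_i\cdot\xi,Z_i)\operatorname{dist}(v_i^\perp\cdot\xi,Z_i).$$
These functions are uniformly bounded and uniformly Lipschitz. By Lemma 1, $|a_i|\gtrsim\langle\xi\rangle^{-\omega_i}\psi_i$.

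For fixed $\xi$ with $|\xi|\asymp X$, the number $d_i|\xi|$ is uniform on an interval of length $\asymp X$. Likewise, $(v_i\cdot\xi,v_i^\perp\cdot\xi)$ is uniform on a disc of radius $\asymp X$. Hence
$$\mathbb P\big(\psi_i(\xi)\le C\delta_i\big)\lesssim\delta_i\log X.\tag{11}$$

Call $X$ *bad* if $w(\xi_0)\le X^{-s}$ for some $\xi_0$ with $X\le|\xi_0|\le2X$. In that event, $\psi_i(\xi_0)\lesssim\delta_i$ for all $i$.

Suppose that (8) fails. Consider the set of $r\in[X/2,3X]$ with $\operatorname{dist}(d_ir,Z_D)\le C\delta_D$ for every disc, where $C$ is a large constant. Its expected length is $O(X\delta_D^m)$. If $X$ is bad, it contains an interval of length $\delta_D$. By Markov's inequality,
$$\mathbb P(X\text{ is bad})\lesssim X\delta_D^{m-1}.$$

Suppose that (9) fails, and number the blurs so that $P=\{1,2\}$ and $\omega_1\le\omega_2$. By (11), the set
$$B_X=\{X/2\le|\xi|\le3X:\ \psi_i(\xi)\le C\delta_i\text{ for all }i\}$$
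has expected area $O(X^2(\log X)^N\prod_i\delta_i)$.

The blurs of order less than $\omega_2$, if there are any, are either a single motion blur or all the discs. They have order $\omega_1$ and depend on a single coordinate $h(\xi)$, namely $v_1\cdot\xi$ or $|\xi|$. If there are none, take $h(\xi)=|\xi|$. When $X$ is bad, $B_X$ therefore contains the set
$$\{|\xi-\xi_0|\le\delta_2,\ |h(\xi)-h(\xi_0)|\le\delta_1\},$$
whose area is $\gtrsim\delta_1\delta_2$. Thus
$$\mathbb P(X\text{ is bad})\lesssim X^2(\log X)^N\prod_{i\notin P}\delta_i.$$

In either case the probabilities are summable. By the Borel–Cantelli lemma, almost surely only finitely many $X$ are bad.

It remains to exclude common zeros. If $m\ge2$, a common zero forces a ratio of two diameters into the countable set $\{\zeta_p/\zeta_q\}$. Otherwise $N\ge3$. The zero sets of two of the symbols then almost surely meet in a countable set, which the zero set of a third almost surely avoids. Since $w$ is continuous, $(S_s)$ holds almost surely.

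**Part 2: $s(\mathcal A)\ge s_*$.** Fix $s<s_*$, so that (8) and, when present, (9) are strict. We show that almost surely $w(\xi)\lesssim|\xi|^{-s}$ along an unbounded sequence.

If $|\xi|\asymp X$ and $\xi$ lies within a bounded distance of $\Sigma$, then Lemma 1 and (10) give
$$|a_i(\xi)|\lesssim X^{-\omega_i}\operatorname{dist}(v_i\cdot\xi,Z_i)\quad\text{or}\quad|a_i(\xi)|\lesssim X^{-3/2}\operatorname{dist}(d_i|\xi|,Z_D)\tag{12}$$
for straight blurs and discs, respectively. So it suffices to make each of these distances $O(\delta_i)$. We begin with the discs.

*Claim.* If $m\ge1$, then almost surely, for all large $X$, there is a set $R_X\subset[X,2X]$ with spacing $\gtrsim1$ such that
$$\#R_X\gtrsim\frac{X\delta_D^{m-1}}{\log X},\qquad\operatorname{dist}(d_ir,Z_D)\lesssim\delta_D\quad\text{for all }r\in R_X\text{ and all discs }i.\tag{13}$$

For $m=1$, take the radii of the zero circles. For $m\ge2$, condition on one diameter $d$. Consider the radii $r=p/(4d)\in[X,2X]$ with $p\equiv1\pmod4$ prime. There are $\asymp X/\log X$ of them, and $\operatorname{dist}(dr,Z_D)=O(1/X)$ by (2).

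For the other discs put $t_i=d_i/(4d)$. Keep $r$ if
$$\operatorname{dist}(pt_i,\tfrac14+\mathbb Z)\le\delta_D/2\quad\text{for all these }i.$$
These conditions are periodic in $t_i$, and we seek an almost-everywhere statement. We may therefore take the $t_i$ independent and uniform on $\mathbb R/\mathbb Z$. Each radius is then kept with probability $\delta_D^{m-1}$.

For distinct primes $p,p'$, the variable $p't_i$, conditioned on $pt_i$, is uniform on a coset of $p^{-1}\mathbb Z/\mathbb Z$. So both radii are kept with probability at most $(\delta_D(\delta_D+1/p))^{m-1}$. The number $Y$ of kept radii therefore satisfies
$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\lesssim\frac{\log X}{X\delta_D^{m-1}}+\frac1{X\delta_D}.$$
This is summable over $X$, because (8) is strict. Chebyshev's inequality and Borel–Cantelli give $Y\ge\mathbb EY/2$ for all large $X$. Since $1/X\le\delta_D$, the Claim follows from (2).

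We now distinguish three cases.

**Case 1.** *There is at most one straight blur.* Take $r\in R_X$ and a point $\xi$ with $|\xi|=r$. If there is a straight blur, choose $\xi$ on one of its zero lines. Then $w(\xi)\lesssim X^{-s}$.

**Case 2.** *There are at least two straight blurs, and either $N\ge4$ or there is no Gaussian.* If a Gaussian is present, then (9) has at least two terms. Hence $s<3$ and
$$\delta_G\ge1/X.\tag{14}$$

Choose two straight blurs of smallest order, with vectors $v,v'$. If there is a motion blur, let $v$ belong to one. Put
$$\Lambda=\{\xi:\ v\cdot\xi\in\mathbb Z,\ v'\cdot\xi\in\mathbb Z\}.$$
Let $I$ index the remaining straight blurs, and put $\Pi_X=\prod_{i\in I}\delta_i$.

If $m=0$, let $\Omega_X=\{\xi\in\Sigma:X\le|\xi|\le2X\}$. If $m\ge1$, fix diameters for which the Claim holds, and let
$$\Omega_X=\{\xi\in\Sigma:\operatorname{dist}(|\xi|,R_X)\le\epsilon\},\qquad
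\epsilon=\begin{cases}\delta_D&\text{if there are at least two motion blurs},\\ \delta_G&\text{otherwise.}\end{cases}$$
For $m\ge1$, (13) gives $|\Omega_X|\gtrsim X^2\delta_D^{m-1}\epsilon/\log X$.

If $m=0$ or there are at least two motion blurs, we may take $P$ to be the chosen pair of straight blurs. Otherwise $v'$ belongs to a Gaussian, and we may take $P$ to consist of the blur with vector $v$ and a disc. In all cases,
$$|\Omega_X|\,\Pi_X\gtrsim\frac{X^2}{\log X}\prod_{i\notin P}\delta_i\gtrsim X^{2\eta}\tag{15}$$
for some $\eta>0$, because (9) is strict.

Cut $\Omega_X$ by rays from the origin into $J=\lfloor|\Omega_X|X^{-\eta}\rfloor$ pieces of equal area. By Lemma 2, a random lattice of fixed covolume misses each piece with probability $O(X^{-\eta})$. It therefore misses more than half of them with probability $O(X^{-\eta})$. Apply Borel–Cantelli, and then Fubini in the covolume. For almost all $(v,v')$ and all large $X$, the set $\Lambda\cap\Omega_X$ contains at least $J/2$ pairwise non-proportional points.

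Fix such $v,v'$. For each of these points $\xi$, consider the event
$$\operatorname{dist}(v_i\cdot\xi,\mathbb Z)\le\delta_i/2\quad\text{for all }i\in I.\tag{16}$$
It depends only on the classes of the $v_i$ in $\mathbb R^2/(\mathbb Zv+\mathbb Zv')$, which we may take to be independent and uniform. For non-proportional $\xi,\xi'\in\Lambda$, the pair $(v_i\cdot\xi,v_i\cdot\xi')$ is then uniform modulo $\mathbb Z^2$. So the events (16) are pairwise independent, each with probability $\Pi_X$.

By Chebyshev's inequality and (15), the probability that none occurs is $O(X^{-\eta})$. Hence, almost surely, for every large $X$ some $\xi\in\Lambda\cap\Omega_X$ satisfies (16). By (10), (14) and Lemma 1(ii), this point has $\operatorname{dist}(v_i\cdot\xi,Z_i)\lesssim\delta_i$ for every straight blur.

If $m=0$ or there are at least two motion blurs, all distances in (12) are now $O(\delta_i)$. Otherwise, move $\xi$ parallel to $v^\perp$ until $|\xi|\in R_X$. By (10), this requires a displacement $O(\delta_G)$. The move preserves $v\cdot\xi$. All other straight blurs are Gaussians, so their distances remain $O(\delta_G)$. Again $w(\xi)\lesssim X^{-s}$.

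**Case 3.** *$N=3$, $m\le1$, and there is a Gaussian.* Here $s_*=4$, and (14) is not available. Let blur 3 be a Gaussian with vector $u$, and let blur 1 be straight. Fix the parameters of blurs 1 and 2, with $v_1,v_2$ non-parallel if both are straight.

Put $h_1(\xi)=|v_1\cdot\xi|$. Put $h_2(\xi)=|v_2\cdot\xi|$ if blur 2 is straight, and $h_2(\xi)=4d_2|\xi|$ if it is a disc. On a subsector of $\Sigma$, the ratio $h_1/h_2$ is a bi-Lipschitz function of the angle, with range an interval $T$.

There are $\asymp X^2$ coprime pairs $(p,q)$ with $q\equiv1\pmod4$, $X\le q\le2X$ and $p/q$ in the middle half of $T$. By Lemma 1, each pair gives a common zero $\xi$ of $a_1$ and $a_2$ in the subsector, with
$$h_1(\xi)=p+O(1/X),\qquad h_2(\xi)=q+O(1/X).$$
Thus $h_1(\xi)/h_2(\xi)=p/q+O(X^{-2})$. Distinct fractions differ by at least $(2X)^{-2}$. Order them and keep every $C$-th one, for a large constant $C$. We obtain a set $V_X\subset\Sigma$ of $\asymp X^2$ common zeros, with $|\xi|\asymp X$ and with directions separated by $\gtrsim X^{-2}$.

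Put $\delta=X^{-2}$, and let $u$ be uniform in any disc $U\subset U_3$, of radius $r$. For $\xi\in V_X$, let $B_\xi$ be the event $\operatorname{dist}(u\cdot\xi,Z_3)\le\delta$. If $X$ is large in terms of $r$, and $\xi,\xi'$ make an angle $\vartheta$, then
$$\mathbb P(B_\xi)\asymp\delta,\qquad\mathbb P(B_\xi\cap B_{\xi'})\lesssim\delta^2\Big(1+\frac1{rX\vartheta}\Big),$$
with constants independent of $U$. To see the second estimate, integrate along the chords on which $u\cdot\xi$ is constant. Along such a chord, $u\cdot\xi'$ moves at speed $\asymp X\vartheta$. It meets $O(1+rX\vartheta)$ of the relevant intervals, each for a length $O(\delta/(X\vartheta))$.

The count $Y=\sum_{\xi\in V_X}\mathbf 1_{B_\xi}$ therefore satisfies $\mathbb EY\asymp1$ and, for large $X$,
$$\mathbb EY^2\lesssim1+X^2\delta^2\sum_{1\le j\lesssim X^2}\Big(1+\frac X{rj}\Big)\lesssim1.$$
By Cauchy–Schwarz, $\mathbb P(Y>0)\ge c_0$ for all large $X$, where $c_0>0$ does not depend on $U$. So the set of $u$ for which $Y>0$ infinitely often has relative measure at least $c_0$ in every disc $U\subset U_3$. By Lebesgue's density theorem, it has full measure. At the corresponding points, (12) gives $w(\xi)=|a_3(\xi)|\lesssim X^{-4}$.

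Letting $s\to s_*$ along a sequence in each part completes the proof. □

The next theorem has no exceptional null set. Its second part shows that the null set in Theorem 2 can contain families that are strictly better than the typical ones.

**Theorem 3.** *(i) Let $\mathcal A$ consist of one blur of each type, with arbitrary parameters. Then any two of the symbols have a common zero, and $s(\mathcal A)\ge3$.*

*(ii) Let $\mathcal A$ consist of two motion blurs with non-parallel vectors $v_1,v_2$ and a disc of diameter $d$. Then*
$$\ell=\liminf_{|\xi|\to\infty}|\xi|^{5/2}w(\xi)$$
*is finite. It is positive if and only if $|v_1|^2/d^2$, $|v_2|^2/d^2$ and $v_1\cdot v_2/d^2$ are all rational.*

**Proof.** (i) Let $v$ be the motion vector, and let $u$ be a side of the Gaussian window that is not parallel to $v$. The zero lines belonging to $u$ and $v$ cross each other and all large zero circles. This proves the first assertion.

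Choose a sector satisfying (10) for $u$ and $v$. Apply Lemma 3 to the lattice $\{\xi:v\cdot\xi,\ u\cdot\xi\in\mathbb Z\}$. A displacement $O(1/j)$ parallel to $v^\perp$ takes $j\xi_0$ to a point $\xi$ on a zero circle. The motion symbol still vanishes there, and $\operatorname{dist}(u\cdot\xi,Z_\tau)\lesssim1/j$. The upper bound in Lemma 1(iii), which holds for every $\tau$, gives $w(\xi)\lesssim j^{-3}$.

(ii) For $z\in\mathbb Z^2$, define $\xi(z)$ by $v_i\cdot\xi(z)=z_i$, and put $Q(z)=d^2|\xi(z)|^2$. The matrix of $Q$ is the inverse of $(v_i\cdot v_j/d^2)_{i,j}$. So the stated condition means that $Q$ is rational. Both motion symbols vanish at $\xi(z)$ when $z_1z_2\ne0$. Lemma 3, applied in a sector satisfying (10), therefore shows that $\ell<\infty$.

**Case 1.** *$Q$ is rational.* The numbers $Q(z)-(l+\frac14)^2$ have a common denominator, whereas $3/(4\pi^2)$ is irrational. By (2), $|Q(z)-\zeta_l^2|\ge c>0$ for all $z$ and all large $l$. Hence, for large $z$,
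$$\operatorname{dist}(d|\xi(z)|,Z_D)\gtrsim1/|\xi(z)|.$$
Suppose that $\xi$ is large and $w(\xi)\le|\xi|^{-5/2}$. By Lemma 1(iii) for the motion blurs, $\xi$ lies within $O(|\xi|^{-3/2})$ of some $\xi(z)$. Thus $\operatorname{dist}(d|\xi|,Z_D)\gtrsim1/|\xi|$, and $w(\xi)\gtrsim|\xi|^{-5/2}$. So $\ell>0$.

**Case 2.** *$Q$ is not rational.* Lemma 4 applies to $\Phi(z,y)=Q(z)-y^2/16$ and the group $\Gamma$ of matrices in $SL_3(\mathbb Z)$ congruent to the identity modulo $4$. Hence $L\Gamma(1,1,1)^T$ is dense in $\mathbb R^3$.

The connected group $L$ preserves $\Phi$ and the cone $\{\Phi<0,\ y>0\}$. So the values of $\Phi$ at the integer points of this cone congruent to $(1,1,1)$ modulo $4$ are dense in $(-\infty,0)$. Choose such points $(z,4l+1)$ with distinct values tending to $-3/(4\pi^2)$. Then $l\to\infty$, and $Q(z)-\zeta_l^2\to0$ by (2). Since $z_1$ and $z_2$ are odd, $w(\xi(z))=o(|\xi(z)|^{-5/2})$. So $\ell=0$. □

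**Example 1.** Table 1 lists $s_*$ for all pairs and triples.

**Table 1.** The loss for almost all parameters, and the exponent (7) for $0<\beta\le2$.

| Types | Loss | Convergence exponent |
|---|---|---|
| DDD | $2$ | $\beta/4$ |
| DD, MDD, DDG | $5/2$ | $\beta/5$ |
| MMM | $3$ | $\beta/6$ |
| MMD | $7/2$ | $\beta/7$ |
| MDG, MMG, MGG, DGG, GGG | $4$ | $\beta/8$ |
| Any pair other than DD | $\infty$ | $0$ |

For $N\ge3$ motion blurs, $s_*=1+2/(N-2)$. For $N$ discs, $s_*=3/2+1/(N-1)$. For any other family of $N$ blurs, the threshold in (9) exceeds the first number and the threshold in (8) exceeds the second. So mixing types never minimizes $s_*$. The minimum is attained by discs alone when $2\le N\le4$, and by motion blurs alone when $N\ge5$.

**Example 2.** Take a disc of diameter $d$ and two perpendicular motion blurs of length $d/\sqrt t$, with $t\in\mathbb N$. Then $Q(z)=t|z|^2$. By (2), only finitely many $\zeta_l^2$ are integers, so for large $t$ there is no common zero. Theorem 3(ii) then gives $(S_{5/2})$ and $s(\mathcal A)=5/2$. This is one derivative less than for almost every family of the same types.

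## 4. Application to Image Restoration Problems

The experiments in [4] use a Gaussian of standard deviation $4$ on a window of side $9$, a disc of diameter $12$, and a motion of length $21$ at $11^\circ$. We consider their continuous counterparts.

The Gaussian has $\tau=4/9$, which is regular. To check this, put $g(y)=e^{-81y^2/32}$. For an integer $l\ge1$, three integrations by parts give
$$(2\pi l)^2\int_0^{1/2}g(y)\cos(2\pi ly)\,dy=(-1)^lg'(\tfrac12)+\frac1{2\pi l}\int_0^{1/2}g'''(y)\sin(2\pi ly)\,dy.$$
Here $|g'(\frac12)|>1.3$. Also $g'''\ge0$ on $[0,\frac12]$ and $g''(\frac12)-g''(0)<5.8$, so the last term has modulus less than $1$. Thus $\varphi_\tau(l)\ne0$, and (3) excludes multiple zeros.

The loss does not change when all blurs are rotated and dilated together. By Fubini's theorem, we may therefore fix this Gaussian in Theorem 2. For $0<\beta\le2$, we obtain the following conclusions.

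1. With only one or two of the three blurs, $E_n(\beta)$ does not tend to zero, whatever the parameters.
2. With all three, for almost every diameter and motion vector, $E_n(\beta)=O(n^{-\gamma})$ holds for every $\gamma<\beta/8$ and for no $\gamma>\beta/8$.
3. No choice of parameters for these three types gives an exponent above $\beta/6$. Almost every pair of discs gives the better exponent $\beta/5$.
4. For almost all parameters, a fourth blur lowers the loss from $4$ to $3$ if it is a Gaussian, to $11/4$ if it is a motion blur, and to $5/2$ if it is a disc.

These are worst-case statements for exact data on the whole plane. They make no assertion about a particular image on a fixed pixel grid. For the specific diameter and motion vector of [4], we have proved only that the loss is at least $3$.

## 5. Conclusions

For almost all parameters, the loss of derivatives of a family of motion, out-of-focus and truncated Gaussian blurs on the plane is given by the two inequalities (8) and (9). Through (7), it determines the convergence exponent of Algorithm 1. The three types used in [4] need one another, since no two of them give a uniform rate. Yet their typical loss together is the largest of any triple. Whether special parameters can bring that loss below $4$ remains open.
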